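# Sharp continuity thresholds for an extended splitting method on strongly monotone inclusions with linear coupling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone inclusion; Splitting method; Back-tracking; Hölder continuity; Over-relaxation

## Abstract

In this article, we determine how much continuity Dong's back-tracking primal–dual splitting method needs in order to solve $0\in F(x)+Q^*B(Qx-q)$, where $F$ is strongly monotone and $B^{-1}$ is a monotone $m\times m$ matrix. We take a constant relaxation factor $\theta$ and, as recommended for the method, a dual parameter of the order of the reciprocal steplength. For $1<\theta<2$, the method solves all such solvable problems with modulus of continuity $\omega$ if and only if $\omega(s)=o(s^{m/(m+1)})$. For $\theta=1$ and $m\ge2$, it does so if and only if $\omega(s)=O(s)$. The counterexamples are strongly convex minimization problems in one variable, on which the iterates converge to a non-solution. We also give a two-block system whose primal cluster points fill a circle, so the published convergence theorem for uniformly continuous operators is false as stated. Finally, summing the steplength tests over the blocks and fixing a sufficiently large dual parameter restores weak convergence for everywhere defined, uniformly continuous monotone operators, provided that a primal–dual solution exists.

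## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G$ be real Hilbert spaces. We are concerned with the system

$$0\in F_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\qquad i=1,\dots,n,\tag{1}$$

in which $F_i$ is continuous and monotone, $A_i$ and $B$ are maximal monotone, $Q_i:\mathcal H_i\to\mathcal G$ is bounded and linear, and $q\in\mathcal G$.

For $n=1$ and $B=0$, Tseng [10] showed that back-tracking allows one to pass from Lipschitz to uniformly continuous operators. Johnstone and Eckstein [6] obtained a similar extension of projective splitting, with first trial steps bounded away from zero. They assume continuity in finite dimensions, and a Cauchy continuity condition in general.

Dong [4] proposed two methods for (1), based on the inner-product test of [5,8,9]. Their attraction is that the steplength $\alpha_k$ is found without the resolvent of $B$. This resolvent is called once per iteration, with a dual parameter $\beta_k$ computed from $\alpha_k$. Weak convergence is asserted for Lipschitz continuous $F_i$ in [4, Theorem 3.2] and for uniformly continuous $F_i$ in [4, Theorem 4.3].

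The work closest to ours is that of Atenas, Briceño-Arias, Guerrero and Roldán [1]. For a different primal–dual method, they observed that a purely primal test controls only the primal residual. A singularity at the primal solution can then make the steplengths summable and freeze the dual sequence. They therefore include a dual term in their test. Summable steplengths also drive our examples in Section 4. Our question is quantitative: exactly how much continuity prevents the primal sequence from having a wrong limit?

We answer this question when $n=1$, $A_1=0$, $F_1$ is strongly monotone with modulus of continuity $\omega$, and $B^{-1}$ is a monotone $m\times m$ matrix. We take $\beta_k$ of order $1/\alpha_k$, as in [4, Section 7.1], and a constant relaxation factor $\theta$. The necessary and sufficient conditions for convergence on this class are the following.

| Parameters | Condition as $s\downarrow0$ |
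|---|---|
| $1<\theta<2$, $m\ge1$ | $\omega(s)=o(s^{m/(m+1)})$ |
| $\theta=1$, $m\ge2$ | $\omega(s)=O(s)$ |

Thus the critical Hölder exponent depends on the number of dual variables. Moreover, for $m\ge2$, any amount of over-relaxation secures convergence on Hölder classes for which $\theta=1$, the value used in the experiments of [4], can fail. To our knowledge, both phenomena are new.

Section 2 states the method and the main theorem. Sections 3 and 4 prove sufficiency and necessity. Section 5 gives a system on which the primal sequence does not converge at all, and Section 6 repairs the method without adding a dual term to its tests. Section 7 concludes, and Appendix A contains the basic estimates.

For positive quantities, $a_k\asymp b_k$ means that $a_k/b_k$ is bounded above and away from zero. We write $a_k\sim b_k$ if $a_k/b_k\to1$.

## 2. Method and main result

Write $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_n$, let $F$ and $A$ act blockwise on $\mathcal H$, and put $Q=[Q_1,\dots,Q_n]$. For $w=(x,u)\in\mathcal H\times\mathcal G$, define

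$$T(w)=\big(F(x)+A(x)+Q^*u\big)\times\big(B^{-1}(u)-Qx+q\big).$$

**Assumption 2.1.** The operator $F:\mathcal H\to\mathcal H$ is monotone and uniformly continuous, $A$ and $B$ are maximal monotone, $\Omega=\operatorname{dom}A$ is closed, and $T$ has a zero $w^*=(x^*,u^*)$.

Under this assumption, $T$ is maximal monotone and $\Omega$ is convex; see [2]. The following is [4, Algorithm 2.2] with constant relaxation and with the direction divided by $\alpha_k$, which does not change the iterates.

**Algorithm 2.1.**

**Step 0.** Fix $t,\rho\in(0,1)$, $\tau>1$, $\theta\in(0,2)$ and $\bar\alpha>0$. Put $\Lambda=\{\bar\alpha t^j:j=0,1,\dots\}$. Fix $b:\Lambda\to(0,\infty)$, $\alpha_{-1}\in\Lambda$ and $w^0=(x^0,u^0)\in\Omega\times\mathcal G$. Set $k=0$.

**Step 1.** For $\alpha\in\Lambda$, let

$$x(\alpha)=(I+\alpha A)^{-1}\big(x^k-\alpha(F(x^k)+Q^*u^k)\big),$$

$$r(\alpha)=\frac{x^k-x(\alpha)}{\alpha},\qquad \Delta(\alpha)=F(x^k)-F(x(\alpha)).$$

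Starting from an element of $\Lambda\cap[\alpha_{k-1},\bar\alpha]$, multiply $\alpha$ by $t$ until $r=r(\alpha)$ and $\Delta=\Delta(\alpha)$ satisfy

$$\langle r_i,\Delta_i\rangle\le(1-\rho)\|r_i\|^2,\qquad \|r_i-\Delta_i\|^2\le\tau\langle r_i,r_i-\Delta_i\rangle,\qquad i=1,\dots,n.\tag{2}$$

Call this value $\alpha_k$, and put $\bar x^k=x(\alpha_k)$ and $r^k=r(\alpha_k)$.

**Step 2.** Put $\beta_k=b(\alpha_k)$ and $\sigma_k=1/\beta_k$. Find $\bar u^k$ such that

$$v^k:=\beta_k(u^k-\bar u^k)\in B^{-1}(\bar u^k)-Q\bar x^k+q.$$

Stop if $\bar w^k:=(\bar x^k,\bar u^k)$ equals $w^k$.

**Step 3.** Put $g^k=r^k-\Delta(\alpha_k)-\sigma_kQ^*v^k$, $d^k=(g^k,v^k)$, and

$$\lambda_k=\theta\,\frac{\alpha_k\langle r^k,g^k\rangle+\sigma_k\|v^k\|^2}{\|g^k\|^2+\|v^k\|^2}.\tag{3}$$

Set $x^{k+1}=P_\Omega(x^k-\lambda_kg^k)$ and $u^{k+1}=u^k-\lambda_kv^k$. Increase $k$ and return to Step 1.

If the algorithm stops, it has found a zero of $T$, so we consider infinite runs only. We call $k$ a *back-tracking index* if the first trial in Step 1 is rejected. At every other index, $\alpha_k\ge\alpha_{k-1}$.

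In [4], the first trial is $\alpha_{k-1}$ or $\alpha_{k-1}/t$. Our results hold for every choice allowed in Step 1, including a restart from $\bar\alpha$. The cap $\bar\alpha$ plays no role in the counterexamples.

We use two conditions on the dual parameter:

$$\inf_{\alpha\in\Lambda}\frac{b(\alpha)}{\alpha}>\frac{\|Q\|^2}{4\rho},\tag{4}$$

$$0<\inf_{\alpha\in\Lambda}\alpha b(\alpha)\le\sup_{\alpha\in\Lambda}\alpha b(\alpha)<\infty.\tag{5}$$

For one nonlinear block, the rule recommended in [4, (72)] is

$$b(\alpha)=\max\Big\{\frac{\varepsilon}{2\alpha}+\frac{\alpha\|Q\|_1\|Q\|_\infty}{2(2\rho-\varepsilon)},\ \alpha\Big\},\qquad0<\varepsilon<2\rho,$$

and it satisfies both.

**Remark 2.1.** If $\mathcal H_i=\mathbb R$ and $A_i=0$, then $r_i(\alpha)$ does not depend on $\alpha$. If it is nonzero, put $p=\Delta_i/r_i\ge0$. The tests (2) for this block read $p\le1-\rho$ and $(1-p)^2\le\tau(1-p)$, and the first implies the second.

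A *modulus* is a continuous, concave, increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. By concavity, $\omega(s)/s$ is nonincreasing. We say that $F$ has modulus $\omega$ if, for some constant $K$,

$$\|F(x)-F(y)\|\le K\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le1.$$

Let $\mathcal P_m(\omega)$ be the class of problems (1) that satisfy Assumption 2.1 and the following conditions:

- $n=1$, $A=0$ and $\|Q\|=1$;
- $F$ is strongly monotone and has modulus $\omega$;
- $\mathcal G=\mathbb R^m$, and $B^{-1}=C$ is a monotone matrix.

The space $\mathcal H$ is arbitrary, and $C$ may be singular or nonsymmetric. The primal solution $x^*$ is unique.

**Theorem 2.1.** *Fix the parameters of Algorithm 2.1, with $b$ satisfying (4) for $\|Q\|=1$ and (5). Consider the property that $x^k\to x^*$ for every problem in $\mathcal P_m(\omega)$ and every starting point.*

*(i) If $1<\theta<2$, or if $m=1$, this property holds if and only if $\omega(s)=o(s^{m/(m+1)})$ as $s\downarrow0$.*

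*(ii) If $\theta=1$ and $m\ge2$, it holds if and only if $\omega(s)=O(s)$ as $s\downarrow0$.*

Theorem 2.1 follows from Theorems 3.1 and 4.1 below.

## 3. Convergence above the threshold

In this section, we show that near a wrong limit the primal residual would be too large to trigger back-tracking.

**Theorem 3.1.** *Consider a problem in $\mathcal P_m(\omega)$, and let (4) and (5) hold. Then $x^k\to x^*$ strongly in each of the following cases:*

*(a) $\omega(s)=O(s)$;*

*(b) $\omega(s)=o(s^{m/(m+1)})$, and either $\theta>1$ or $m=1$.*

**Proof.** By (5), $\sigma_k\asymp\alpha_k$. By Lemma A3, $\{w^k\}$ is bounded, $w^k-\bar w^k\to0$, $\lambda_kd^k\to0$ and $\alpha_k=O(\lambda_k)$. In the present setting,

$$r^k=F(x^k)+Q^*u^k,\qquad g^k=F(\bar x^k)+Q^*\bar u^k,\qquad v^k=C\bar u^k-Q\bar x^k+q.\tag{6}$$

A uniformly continuous map on $\mathcal H$ is bounded on bounded sets, so $\{d^k\}$ is bounded.

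*Case 1: $\sum_k\lambda_k=\infty$.* Fix $\delta>0$ and let $J=\{k:\|x^k-x^*\|>\delta\}$. Lemma A3 gives $\sum_k\lambda_k\|\bar x^k-x^*\|^2<\infty$. Hence $\sum_{k\in J}\lambda_k<\infty$, and infinitely many indices lie outside $J$. For large $k\in J$, let $j<k$ be the last such index. Then

$$\|x^k-x^*\|\le\delta+\lambda_j\|d^j\|+\sum_{i\in J,\ i>j}\lambda_i\|d^i\|.$$

Since $j\to\infty$ with $k$, we get $\limsup\|x^k-x^*\|\le\delta$. Thus $x^k\to x^*$.

Under (a), Lemma A2 bounds $\alpha_k$ away from zero at back-tracking indices, and hence at all indices. So only Case 1 can occur. From now on, assume (b).

*Case 2: $\sum_k\lambda_k<\infty$.* Then $w^k$ and $\bar w^k$ converge strongly to some $(x^\infty,u^\infty)$. Since $\alpha_k\to0$, there are infinitely many back-tracking indices, and $r^k\to0$ along them by Lemma A2. It follows from (6) that

$$F(x^\infty)+Q^*u^\infty=0,\qquad r^k\to0,\qquad g^k\to0,\qquad v^k\to a:=Cu^\infty-Qx^\infty+q.$$

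Consider the subspace

$$N=\bigcap_{j=0}^{m-1}\ker(Q^*C^j),$$

known in control theory as the unobservable subspace. It is invariant under $C$ by the Cayley–Hamilton theorem.

Suppose first that $a\in N$. A monotone matrix has the same kernel as its transpose. Applied to $C|_N$, this shows that $N$ is the orthogonal sum of $N\cap\ker C$ and $C(N)$. Applied to $C$, it shows that

$$a=C(u^\infty-u^*)-Q(x^\infty-x^*)$$

is orthogonal to $N\cap\ker C$. So $a=Cy$ for some $y\in N$. Then $(x^\infty,u^\infty-y)$ is a zero of $T$, and $x^\infty=x^*$.

It remains to exclude $a\notin N$. In that event, let $\ell\in\{1,\dots,m\}$ be the least integer with

$$z:=Q^*C^{\ell-1}a\ne0.$$

Since $a\neq0$, formula (3) gives $\lambda_k/\sigma_k\to\theta$.

For a bounded scalar or vector sequence $y=(y_k)$, define

$$(Sy)_k=\sum_{i\ge k}\lambda_iy_i,\qquad(\bar Sy)_k=(Sy)_k-\sigma_ky_k.$$

Let $\mathbf 1$ be the constant sequence, and put $s_k=(S\mathbf 1)_k$, which decreases to zero. Both $(Sy)_k$ and $(\bar Sy)_k$ are $O(s_k\sup_{i\ge k}\|y_i\|)$. Put

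$$R_k=\sup_{i\ge k}\max\{\|r^i\|,\|g^i\|\}.$$

From $x^k-x^\infty=(Sg)_k$ and $\bar x^k=x^k-\alpha_kr^k$, we obtain

$$\|x^k-x^\infty\|+\|\bar x^k-x^\infty\|=O(s_kR_k).\tag{7}$$

Also, $u^k-u^\infty=(Sv)_k$ and $\bar u^k-u^\infty=(\bar Sv)_k$. Hence (6) gives

$$v^k=a+C(\bar Sv)_k+O(s_kR_k).$$

The sequences $s_k$ and $R_k$ are nonincreasing, so repeated substitution yields

$$v^k=\sum_{j=0}^{\ell-1}(\bar S^j\mathbf 1)_k\,C^ja+O(s_k^\ell+s_kR_k).$$

By the choice of $\ell$,

$$Q^*v^k=(\bar S^{\ell-1}\mathbf 1)_k\,z+O(s_k^\ell+s_kR_k).\tag{8}$$

Since $\ell\le m$, we have $\omega(s)=o(s^{\ell/(\ell+1)})$. Moreover,

$$(sR)^{\ell/(\ell+1)}\le s^\ell+R\qquad(s,R\ge0).\tag{9}$$

Thus, by (7), both $F(x^k)-F(x^\infty)$ and $F(\bar x^k)-F(x^\infty)$ are $o(s_k^\ell+R_k)$. Applying $S$ and $\bar S$ to (8) and using (6), we find

$$r^k=(S\bar S^{\ell-1}\mathbf 1)_k\,z+o(s_k^\ell+R_k),\qquad g^k=(\bar S^{\ell}\mathbf 1)_k\,z+o(s_k^\ell+R_k).$$

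Taking suprema over tails gives $R_k\le O(s_k^\ell)+o(R_k)$. Therefore $R_k=O(s_k^\ell)$, and

$$r^k=(S\bar S^{\ell-1}\mathbf 1)_k\,z+o(s_k^\ell).\tag{10}$$

We now bound the coefficient in (10) from below. If $\ell=1$, it equals $s_k$. If $\ell\ge2$, then $\theta>1$, and for large $k$

$$\lambda_k-\sigma_k\ge\chi\lambda_k,\qquad\chi=\frac{\theta-1}{2\theta}.$$

On this tail, $\bar Sy\ge\chi Sy$ for every nonnegative sequence $y$. Since $\sum_{i\ge k}\lambda_is_i^j\ge\int_0^{s_k}s^j\,ds$ for $j\ge0$, induction gives

$$(S\bar S^{\ell-1}\mathbf 1)_k\ge\chi^{\ell-1}(S^\ell\mathbf 1)_k\ge\frac{\chi^{\ell-1}}{\ell!}\,s_k^\ell.$$

In either case, (10) and $\alpha_k=O(s_k)$ provide $c>0$ with

$$\|r^k\|\ge c\,\alpha_k^\ell\quad\text{for all large }k.\tag{11}$$

Along the back-tracking indices, however, Lemma A2 and (9) give

$$\|r^k\|=o\big((\alpha_k\|r^k\|)^{\ell/(\ell+1)}\big)=o(\alpha_k^\ell+\|r^k\|).$$

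So $\|r^k\|=o(\alpha_k^\ell)$ there, contrary to (11). □

**Remark 3.1.** The proof allows $m$ to be replaced by the least $m'\ge1$ for which $\bigcap_{j<m'}\ker(Q^*C^j)$ is invariant under $C$. Over-relaxation is used only to bound the coefficient in (10) from below. For $\theta=1$, the weight $\lambda_k-\sigma_k$ in $\bar S$ vanishes to leading order, and the next section exploits this.

## 4. Failure at and below the threshold

In this section, we take $\mathcal H=\mathbb R$, $\mathcal G=\mathbb R^m$, $A=0$, and

$$Qx=xe_1,\qquad B^{-1}=C=\operatorname{tridiag}(1,3,1),\qquad q=\varsigma e_m,\tag{12}$$

where $\varsigma=1$ if $\theta\ge1$ and $\varsigma=(-1)^{m-1}$ otherwise. The matrix $C$ is symmetric positive definite, and

$$(C^j)_{1m}=0\quad(0\le j<m-1),\qquad(C^{m-1})_{1m}=1,\qquad(C^{-1})_{1m}=\frac{(-1)^{m+1}}{\det C}\ne0.\tag{13}$$

If $F=f'$, then (1) is the optimality condition for minimizing

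$$f(x)+\tfrac12\langle xe_1-q,\,C^{-1}(xe_1-q)\rangle.$$

We first construct an orbit, and then an operator $F$ that generates it.

**Lemma 4.1.** *Assume (5). Let $\alpha_k\in\Lambda$ tend to zero, and suppose that $\sigma_k=1/b(\alpha_k)$ satisfies $\sigma_{k+1}\le\sigma_k^{m+1}$. Put $h_k=\sigma_{k+1}^2$. Then there are $x^k\to0$, $u^k\to0$ and $v^k\to q$, defined for all large $k$, such that, with*

$$\eta_k=\langle e_1,v^k\rangle,\qquad G_k=\rho h_k+\sigma_k\eta_k,\qquad\lambda_k=\theta\,\frac{\alpha_kh_kG_k+\sigma_k\|v^k\|^2}{G_k^2+\|v^k\|^2},\tag{14}$$

$$\bar x^k=x^k+\alpha_kh_k,\qquad\bar u^k=u^k-\sigma_kv^k,\tag{15}$$

*we have*

$$v^k=C\bar u^k-\bar x^ke_1+q,\qquad x^{k+1}=x^k+\lambda_kG_k,\qquad u^{k+1}=u^k-\lambda_kv^k.\tag{16}$$

*Moreover, $\lambda_k\sim\theta\sigma_k$, and:*

*(a) if $\theta\ne1$ or $m=1$, then $\eta_k>0$ for large $k$ and $\eta_k\asymp\sigma_k^{m-1}$;*

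*(b) if $\theta=1$ and $m=2$, then $\eta_k\sim\sigma_{k+1}$.*

**Proof.** Let $\mathcal V$ be the set of sequences $v=(v^k)_{k\ge k_0}$ with $\|v^k-q\|\le1/2$. It is convex, and compact in the product topology. For $v\in\mathcal V$, define $\eta_k$, $G_k$ and $\lambda_k$ by (14). Since $1/2\le\|v^k\|\le3/2$ and $\alpha_k\asymp\sigma_k$, we have, uniformly on $\mathcal V$, $G_k=O(\sigma_k)$ and

$$\lambda_k-\theta\sigma_k=\theta\,\frac{(\alpha_kh_k-\sigma_kG_k)G_k}{G_k^2+\|v^k\|^2}=O(\sigma_kh_k^2+\sigma_k^3\eta_k^2).\tag{17}$$

In particular, $\lambda_k\sim\theta\sigma_k$ uniformly. Put

$$x^k=-\sum_{i\ge k}\lambda_iG_i,\qquad u^k=\sum_{i\ge k}\lambda_iv^i,$$

define $\bar x^k,\bar u^k$ by (15), and set $\Phi(v)^k=C\bar u^k-\bar x^ke_1+q$.

The series converge uniformly on $\mathcal V$, so $\Phi$ is continuous. Also $\Phi(v)^k-q=O(\sigma_k)$ uniformly, so $\Phi(\mathcal V)\subseteq\mathcal V$ when $k_0$ is large. The Schauder–Tychonoff theorem provides a fixed point. It satisfies (16) and has the stated limits.

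To estimate $\eta_k$, put $\kappa_k=\lambda_k-\sigma_k$. Since $\bar u^k=\kappa_kv^k+u^{k+1}$,

$$(I-\kappa_kC)v^k=q+Cu^{k+1}-\bar x^ke_1.$$

The rapid decay of $\sigma_k$ gives

$$u^{k+1}=\theta\sigma_{k+1}(q+o(1)),\qquad\bar x^k=O(\sigma_k^2|\eta_k|+\sigma_{k+1}^2).$$

Expand $(I-\kappa_kC)^{-1}$ in its Neumann series and take first coordinates. By (13),

$$(1+o(1))\,\eta_k=\varsigma\kappa_k^{m-1}(1+o(1))+\theta\sigma_{k+1}\big(\langle e_1,Cq\rangle+o(1)\big).\tag{18}$$

If $m=1$, then $\eta_k\to1$. If $\theta\ne1$, then $\kappa_k\sim(\theta-1)\sigma_k$ and $\sigma_{k+1}=o(\sigma_k^{m-1})$, so $\eta_k\sim|\theta-1|^{m-1}\sigma_k^{m-1}$. This proves (a).

If $\theta=1$ and $m=2$, then (17) gives $\kappa_k=o(\sigma_{k+1})+o(|\eta_k|)$, while $\langle e_1,Cq\rangle=1$. Now (b) follows from (18). □

**Theorem 4.1.** *Fix the parameters of Algorithm 2.1, with $b$ satisfying (5). Suppose that one of the following holds:*

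*(a) $\theta\ne1$ or $m=1$, and $\limsup_{s\downarrow0}\omega(s)/s^{m/(m+1)}>0$;*

*(b) $\theta=1$, $m\ge2$, and $\omega(s)/s\to\infty$ as $s\downarrow0$.*

*Then there are a problem in $\mathcal P_m(\omega)$, with $\mathcal H=\mathbb R$ and $B$ symmetric positive definite, and a starting point for which $x^k$ converges to a point different from $x^*$.*

**Proof.** In case (b), it suffices to treat $m=2$. For larger $m$, append an identity block to $C$ and zeros to $Q$, $q$ and $u^0$. We use the data (12).

*Choice of steplengths.* In case (a), there are $c>0$ and arbitrarily small $s$ with $\omega(s)\ge cs^{m/(m+1)}$. For each of them, take $\alpha\in\Lambda$ with $\alpha\le s^{1/(m+1)}<\alpha/t$. By concavity, comparable arguments give comparable values of $\omega$. So, using (5) and passing to a subsequence, we obtain $\alpha_k\to0$ with

$$\sigma_{k+1}\le\sigma_k^{m+1},\qquad\sigma_k^m=O\big(\omega(\sigma_k^{m+1})\big).\tag{19}$$

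In case (b), choose $\alpha_k\to0$ recursively so that

$$\sigma_{k+1}\le\sigma_k^3,\qquad\omega(\sigma_{k+1})/\sigma_{k+1}\ge1/\sigma_k.\tag{20}$$

Take the orbit of Lemma 4.1. In both cases, $\eta_k>0$ for large $k$, $h_k=o(\sigma_k\eta_k)$, and $\eta_{k+1}=O(\eta_k)$.

*Definition of $F$.* Put

$$f_k=-\langle e_1,u^k\rangle-h_k,\qquad\bar f_k=f_k+(1-\rho)h_k.$$

Then $f_k\to0$, and (16) gives

$$\delta_k:=x^{k+1}-x^k\sim\theta\sigma_k^2\eta_k,\qquad D_k:=f_{k+1}-f_k\sim\theta\sigma_k\eta_k.$$

Moreover, $\bar x^k-x^k=o(\delta_k)$ and $\bar f_k-f_k=o(D_k)$. Hence $x^k<\bar x^k<x^{k+1}$ for large $k$, and

$$\frac{\bar f_k-f_k}{\bar x^k-x^k}=\frac{1-\rho}{\alpha_k},\qquad\frac{f_{k+1}-\bar f_k}{x^{k+1}-\bar x^k}\sim\frac1{\sigma_k}.\tag{21}$$

Discard finitely many terms and renumber. We may then assume, for all $k\ge0$, that this ordering holds, that both slopes in (21) are at least $1$, that $D_{k+1}\le D_k/2$, and that $\alpha_k<\alpha_{k-1}$.

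On $[x^0,0)$, let $F$ be the piecewise affine interpolant of the points $(x^k,f_k)$ and $(\bar x^k,\bar f_k)$. Put $F(0)=0$, and extend $F$ with slope $1$ outside $[x^0,0]$. Then $F$ is continuous and $1$-strongly monotone.

*The modulus of $F$.* We have

$$1/\sigma_k=O\big(\omega(\delta_k)/\delta_k\big).$$

In case (a), this follows from (19) and $\delta_k\asymp\sigma_k^{m+1}$. In case (b), it follows from (20) and $\delta_k=o(\sigma_{k+1})$. Both slopes in (21) are $O(1/\sigma_k)$, and $\omega(s)/s$ is nonincreasing. So there is a constant $K$, independent of $k$, such that

$$|F(x)-F(y)|\le K\omega(|x-y|)\qquad\text{for }x,y\in[x^k,x^{k+1}].$$

Now let $x\in[x^k,x^{k+1}]$ and $x<y\le0$. If $y\le x^{k+2}$, then $F(y)-F(x)\le2K\omega(y-x)$. Otherwise $\delta_{k+1}\le y-x$, and

$$F(y)-F(x)\le K\omega(y-x)+2D_{k+1}\le3K\omega(y-x).$$

The two outer pieces are covered by the inequality $s\le\omega(s)/\omega(1)$ for $s\le1$. Thus $F$ has modulus $\omega$.

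The map $x\mapsto F(x)+Q^*C^{-1}(Qx-q)$ is continuous and strongly monotone, so it has a zero. The problem therefore belongs to $\mathcal P_m(\omega)$.

*The algorithm follows the orbit.* At $(x^k,u^k)$, we have $r(\alpha)=-h_k$ and $x(\alpha)=x^k+\alpha h_k$. By Remark 2.1, a trial is accepted exactly when

$$F(x^k+\alpha h_k)-F(x^k)\le(1-\rho)h_k.$$

Equality holds at $\alpha=\alpha_k$, and $F$ is strictly increasing. So Step 1 returns $\alpha_k$ and $\bar x^k$.

By (15) and (16), Step 2 returns $\bar u^k$ and $v^k$. Finally,

$$g^k=F(\bar x^k)+Q^*\bar u^k=-G_k,$$

so (3) agrees with (14), and Step 3 returns $(x^{k+1},u^{k+1})$.

The primal iterates therefore converge to $0$. By (13), $F(0)+Q^*C^{-1}(-q)\ne0$, so $0$ is not the solution. □

**Remark 4.1.** On these scalar problems, the two algorithms of [4, Section 2] coincide. By part (b), no weaker modulus can replace Lipschitz continuity in [4, Theorem 3.2] if the limit is to be a solution. Since $m/(m+1)\to1$, the two parts together give counterexamples for every $\theta\in(0,2)$ and every Hölder exponent below $1$.

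## 5. A system whose primal sequence does not converge

In this section, we show that testing the blocks separately causes a second kind of failure, independent of the dual parameter.

Let $n=2$, $\mathcal H_1=\mathbb R^2\cong\mathbb C$ and $\mathcal H_2=\mathbb R$, and write $x=(y,z)$. Let $F_1(y)=\mathrm iy$. Let $F_2$ be the continuous odd function with

$$F_2(z)=z\log(1/z)\quad(0<z\le e^{-2})$$

and slope $1$ for $z\ge e^{-2}$. It is strongly monotone and has modulus $s^\nu$ for every $\nu\in(0,1)$. Take $A=0$, $B=0$, and any nonzero $Q_1,Q_2$. The unique primal solution is the origin.

**Theorem 5.1.** *For any parameters of Algorithm 2.1, let $|y^0|\ge1$, $0<z^0\le e^{-20/\rho}$ and $u^0=0$. Then $z^k\to0$, and the cluster points of $\{y^k\}$ form a circle of positive radius.*

**Proof.** Since $B=0$ and $u^0=0$, we have $u^k=\bar u^k=v^k=0$ throughout. We prove by induction that $|y^k|\ge1/2$ and $0<z^k\le z^0$. Suppose this holds up to index $k$, and put $L_k=\log(1/z^k)\ge20/\rho$.

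By Remark 2.1, the second block accepts exactly when $F_2(\bar z^k)\ge\rho F_2(z^k)$. Hence $\bar z^k=az^k$ with $a=1-\alpha_kL_k\in(0,1)$, and $\alpha_k<1/L_k$. Formula (3) becomes

$$\lambda_k=\theta\alpha_k\,\frac{|y^k|^2+F_2(z^k)F_2(\bar z^k)}{(1+\alpha_k^2)|y^k|^2+F_2(\bar z^k)^2}\in\Big[\frac{\theta\alpha_k}2,\ 3\alpha_k\Big].$$

The relative decrease $1-z^{k+1}/z^k=\lambda_kF_2(\bar z^k)/z^k$ lies between $\rho\lambda_kL_k$ and $\lambda_kL_k$. It also equals

$$\frac{\lambda_k}{\alpha_k}\big(a(1-a)+\alpha_ka\log(1/a)\big)\le3\Big(\frac14+\frac1{20}\Big)=\frac9{10}.$$

Thus $0<z^{k+1}<z^k$, and

$$\rho\lambda_kL_k\le L_{k+1}-L_k\le\min\{10\lambda_kL_k,\ 3\}.\tag{22}$$

Consequently,

$$\sum_{j\le k}\lambda_j\alpha_j\le\frac1\rho\sum_{j\le k}\frac{L_{j+1}-L_j}{L_j^2}\le\frac2\rho\sum_{j\le k}\Big(\frac1{L_j}-\frac1{L_{j+1}}\Big)\le\frac1{10}.\tag{23}$$

The first block obeys

$$y^{k+1}=(1-\lambda_k\alpha_k-\mathrm i\lambda_k)\,y^k.\tag{24}$$

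So $|y^{k+1}|\ge\prod_{j\le k}(1-\lambda_j\alpha_j)\ge9/10$, which completes the induction.

Suppose that $\sum_k\lambda_k<\infty$. Then $\{L_k\}$ is bounded by (22). Every trial with $1+\alpha^2\le\tau$ and $\alpha L_k\le1-\rho$ is accepted by both blocks. Thus $\alpha_k$ and $\lambda_k$ are bounded away from zero, a contradiction.

Hence $\sum_k\lambda_k=\infty$. By (22), $L_k\to\infty$, so $z^k$, $\alpha_k$ and $\lambda_k$ tend to zero. The factor in (24) has absolute value $1+O(\lambda_k\alpha_k)$, so (23) shows that $|y^k|$ has a positive limit. The argument of $y^k$ decreases by $(1+o(1))\lambda_k$ at step $k$. These decrements tend to zero and have infinite sum, so every point of the limiting circle is a cluster point. □

**Remark 5.1.** This example satisfies the hypotheses of [4, Theorem 4.3] and contradicts its conclusion. Two steps of that proof fail when $\alpha_k\to0$. It treats a rejected trial as rejected by every block. It also uses boundedness of $\{\beta_k\}$, although [4, (40)] forces $\beta_k\ge\varepsilon/(2\alpha_k)$. Theorems 5.1 and 4.1 show, respectively, that each gap alone permits failure.

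## 6. Weak convergence with a constant dual parameter

In this section, we remove both causes of failure. We regard (1) as a single block, which amounts to summing each inequality in (2) over $i$, and we keep $\beta_k$ constant. The trial points can still be computed in parallel, and the tests still do not involve $B$.

The proof compares the iterates with an exact proximal sequence. This is a classical device; see [3,7].

**Theorem 6.1.** *Let Assumption 2.1 hold. Run Algorithm 2.1 with a single block and with $b\equiv\beta$, where $4\rho\beta>\bar\alpha\|Q\|^2$. Then $w^k$ converges weakly to a zero of $T$.*

**Proof.** We first find an infinite set $J$ along which $d^k\to0$. By Lemma A3, $\lambda_kd^k\to0$ and $\alpha_k=O(\lambda_k)$. This settles the case $\alpha_k\not\to0$.

If $\alpha_k\to0$, let $J$ be the set of back-tracking indices. Since $\alpha_kr^k\to0$, Lemma A2 gives $r^k\to0$ along $J$. By (A.2), for some $c>0$,

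$$\lambda_k\|d^k\|\ge\frac{c\,\|v^k\|^2}{\|r^k\|+\|v^k\|}.$$

So $v^k\to0$, and hence $d^k\to0$, along $J$.

Let $\Pi(x,u)=(0,u)$, and define

$$M=(T^{-1}+\beta^{-1}\Pi)^{-1}.$$

This operator is maximal monotone, has the same zeros as $T$, and has its domain in $\Omega\times\mathcal G$. Since $d^k\in T(\bar w^k)$,

$$d^k\in M(\hat w^k),\qquad\hat w^k:=\bar w^k+\beta^{-1}\Pi d^k=(\bar x^k,u^k).$$

Put $\tilde w^k=w^k-\lambda_kd^k$ and $\epsilon_k=\|\tilde w^k-\hat w^k\|^2$. Lemma A3 gives $\sum_k\epsilon_k<\infty$.

Fix $j\in J$. Set $p^j=\hat w^j$ and $\xi^j=d^j$, and for $k\ge j$ let

$$p^{k+1}=(I+\lambda_kM)^{-1}p^k,\qquad\xi^{k+1}=(p^k-p^{k+1})/\lambda_k\in M(p^{k+1}).$$

Monotonicity gives $\|\xi^{k+1}\|\le\|\xi^k\|\le\|d^j\|$. With $\zeta=\lambda_k(d^k-\xi^{k+1})$, it also gives $\langle\zeta,\hat w^k-p^{k+1}\rangle\ge0$. Since $w^k-p^k=\tilde w^k-p^{k+1}+\zeta$,

$$\begin{aligned}\|w^k-p^k\|^2&\ge\|\tilde w^k-p^{k+1}\|^2+2\langle\zeta,\tilde w^k-\hat w^k\rangle+\|\zeta\|^2\\&\ge\|w^{k+1}-p^{k+1}\|^2-\epsilon_k.\end{aligned}$$

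The last step uses that $w^{k+1}$ is the projection of $\tilde w^k$ onto $\Omega\times\mathcal G$, which contains $p^{k+1}$.

The map $E=I-(I+M)^{-1}$ is nonexpansive, and $\|E(p^k)\|\le\|\xi^k\|$. Therefore, for all $k\ge j$,

$$\|E(w^k)\|\le\Big(\|x^j-\bar x^j\|^2+\sum_{i\ge j}\epsilon_i\Big)^{1/2}+\|d^j\|.$$

Letting $j\to\infty$ in $J$ shows that $E(w^k)\to0$ along the whole sequence.

Now $E(w^k)\in M(w^k-E(w^k))$, and the graph of $M$ is sequentially weak–strong closed. Hence every weak sequential cluster point of $\{w^k\}$ is a zero of $T$. By (A.3), the sequence is Fejér monotone with respect to these zeros, so it converges weakly [2, Lemma 2.47]. □

## 7. Conclusions

We have determined the continuity required by the method of [4] on the classes $\mathcal P_m(\omega)$, for constant $\theta\in[1,2)$ and dual parameters satisfying (4) and (5). With over-relaxation, the critical Hölder exponent is $m/(m+1)$, and the critical exponent itself is insufficient. For $\theta=1$, two dual variables already make Lipschitz continuity necessary. Summed tests and a sufficiently large constant dual parameter recover weak convergence under Assumption 2.1.

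For $\theta<1$ and $m\ge2$, we have shown that $\omega(s)=o(s^{m/(m+1)})$ is necessary and that $\omega(s)=O(s)$ is sufficient. The exact threshold in this range remains open, because $\bar S$ then has weights of both signs.

## Appendix A

Throughout this appendix, Assumption 2.1 holds and Algorithm 2.1 is run with a single block. The arguments are standard; compare [4,10].

**Lemma A1** ([4, Lemma A2]). *In Step 1, $\|x^k-x(\alpha)\|$ is nondecreasing in $\alpha$ and tends to zero as $\alpha\downarrow0$, while $\|r(\alpha)\|$ is nonincreasing in $\alpha$.*

**Lemma A2.** *Step 1 terminates. Let $\omega_F(s)=\sup\{\|F(x)-F(y)\|:\|x-y\|\le s\}$. There is $c_0>0$, depending only on $\rho$ and $\tau$, such that at every back-tracking index*

$$0<\|r^k\|\le\frac1{c_0t}\,\omega_F\Big(\frac{\alpha_k\|r^k\|}t\Big).\tag{A.1}$$

**Proof.** Choose $c_0\in(0,1-\rho]$ with $(1+c_0)^2\le\tau(1-c_0)$. Both tests hold whenever $\|\Delta(\alpha)\|\le c_0\|r(\alpha)\|$.

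If $r(\alpha)=0$ for some $\alpha$, then $0\in F(x^k)+A(x^k)+Q^*u^k$ and every trial is accepted. Otherwise, Lemma A1 gives $\|r(\alpha)\|\ge\|r(\bar\alpha)\|>0$ and $\Delta(\alpha)\to0$ as $\alpha\downarrow0$. So Step 1 terminates.

At a back-tracking index, $\alpha'=\alpha_k/t$ was rejected, so $c_0\|r(\alpha')\|<\|\Delta(\alpha')\|$. By Lemma A1,

$$t\|r^k\|\le\|r(\alpha')\|,\qquad\|x^k-x(\alpha')\|\le\alpha_k\|r^k\|/t.$$

These inequalities give (A.1). □

**Lemma A3.** *Assume (4), and suppose that $b$ either is constant or satisfies (5). Let $F$ be $\mu$-strongly monotone, where $\mu=0$ is allowed, and put $\phi_k=\langle w^k-\bar w^k,d^k\rangle$. Then $d^k\in T(\bar w^k)$, and there are $c_1,c_2,c_3>0$ such that*

$$\phi_k\ge c_1\big(\alpha_k\|r^k\|^2+\sigma_k\|v^k\|^2\big),\qquad\|d^k\|\le c_2\big(\|r^k\|+\|v^k\|\big),\qquad\lambda_k\ge c_3\alpha_k.\tag{A.2}$$

*For every zero $w^*$ of $T$,*

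$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-(2-\theta)\lambda_k\phi_k-2\mu\lambda_k\|\bar x^k-x^*\|^2.\tag{A.3}$$

*In particular, $\sum_k\lambda_k^2\|d^k\|^2$ and $\sum_k\|x^k-\bar x^k\|^2$ are finite. Under (5), so is $\sum_k\|u^k-\bar u^k\|^2$.*

**Proof.** The inclusion follows from the definitions of $\bar x^k$ and $\bar u^k$. The first test in (2) gives

$$\phi_k\ge\rho\alpha_k\|r^k\|^2-\alpha_k\sigma_k\|Q\|\,\|r^k\|\,\|v^k\|+\sigma_k\|v^k\|^2.$$

By (4), $\sup_k\alpha_k\sigma_k\|Q\|^2<4\rho$, which yields the first estimate in (A.2).

The second test and monotonicity of $F$ give $\|r^k-\Delta(\alpha_k)\|\le\sqrt\tau\|r^k\|$. Under either assumption on $b$, both $\sigma_k$ and $\alpha_k/\sigma_k$ are bounded. The other two estimates follow, since $\lambda_k=\theta\phi_k/\|d^k\|^2$.

Monotonicity gives $\langle w^k-w^*,d^k\rangle\ge\phi_k+\mu\|\bar x^k-x^*\|^2$, and we have $\lambda_k^2\|d^k\|^2=\theta\lambda_k\phi_k$. Expanding $\|w^k-\lambda_kd^k-w^*\|^2$ and using nonexpansiveness of the projection proves (A.3). Thus $\sum_k\lambda_k\phi_k<\infty$, and the summability assertions follow from (A.2). □
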